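# A short proof of the $O(\epsilon^{-2})$ evaluation bound for constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint showed that $O(\epsilon^{-2})$ evaluations suffice to find an $\epsilon$-approximate first-order critical point of a smooth constrained problem, or of its constraint violation. We give a short, self-contained proof of this bound under their assumptions: the constraint Jacobian is Lipschitz continuous, and the objective is bounded and has a Lipschitz continuous gradient where the violation is at most $\epsilon$. Their target-following algorithm is replaced by a method of feasible directions, whose analysis consists of a Taylor estimate and the separation of two convex sets. The computed point satisfies both their original criterion and a scaled one, of the kind called for by their corrigendum. We also show that, if neither a scaled residual nor an unnormalized infeasibility multiplier is allowed, deterministic first-order methods need $\Omega(\epsilon^{-3})$ evaluations in high dimension.

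**Keywords:** evaluation complexity, nonconvex constraints, feasible directions, separation of convex sets.

## 1 Introduction

Steepest descent reduces the gradient norm of a smooth function that is bounded below to $\epsilon$ in $O(\epsilon^{-2})$ evaluations (see Nesterov, 2004). Cartis, Gould and Toint (2011*a*) extended this order of complexity to the problem

$$\text{minimize } f(x) \quad \text{such that} \quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has gradient $g$, $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$, and neither convexity nor a constraint qualification is assumed. Given $\epsilon,\kappa_f\in(0,1)$, their Theorem 3.6 bounds by

$$\left\lceil \big(\|c(x_0)\|+f_{\rm up}-f_{\rm low}\big)\frac{\kappa_2}{\epsilon^2}\right\rceil \tag{1.2}$$

the number of evaluations needed to reach a point $x$ such that

$$\Big[\|c(x)\|\le\epsilon \text{ and } \|g(x)-J(x)^Ty\|\le\epsilon \text{ for some } y\Big] \quad\text{or}\quad \Big[\|c(x)\|>\kappa_f\epsilon \text{ and } \psi(x)\le\epsilon\Big]. \tag{1.3}$$

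Here $\|\cdot\|$ is the Euclidean norm, $f_{\rm low}$ and $f_{\rm up}$ bound $f$ at nearly feasible points, and $\kappa_2$ does not depend on $n$, $\epsilon$ or the starting point $x_0$. Criticality for the constraint violation is measured by

$$\psi(x)\stackrel{\rm def}{=}\|c(x)\|-\min_{\|d\|\le1}\|c(x)+J(x)d\| =\min_{\|z\|\le1}\Big[\|J(x)^Tz\|+\|c(x)\|-\langle z,c(x)\rangle\Big], \tag{1.4}$$

where the second form follows from the minimax theorem. Their statement records only a consequence of $\psi(x)\le\epsilon$ that is visible in (1.4), namely that $\|J(x)^Tz\|\le\epsilon$ for some multiplier $z$. This multiplier is not normalized and may vanish.

Some care is needed with this result. The same authors later reported that their Lemma 3.5 is false, and recovered the bound for a scaled criticality measure (Cartis, Gould and Toint, 2017*a*). In fact, the SSSD algorithm of the 2011 report may stop at a point violating (1.3). Take $f(x)=x$, $c(x)=\kappa_f\epsilon-x^2$ and $x_0=0$. Since $J(x_0)=0$, the report's measures satisfy $\psi=0$ and $\chi\le(1-\kappa_f)\epsilon$, so both of its phases end at $x_0$, where neither alternative holds. A proof of the bound must therefore modify the algorithm.

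Scaling means dividing the gradient of the Lagrangian by $\|(y,1)\|$ (see Cartis, Gould and Toint, 2017*b*). We use the slightly more demanding divisor $\max[1,\|y\|]$, and so consider the criterion

$$\begin{array}{l}\Big[\|c(x)\|\le\epsilon \text{ and } \|g(x)-J(x)^Ty\|\le\epsilon\max[1,\|y\|] \text{ for some } y\Big]\quad\text{or}\\[1ex] \Big[\|c(x)\|>\epsilon,\ \ \psi(x)\le\epsilon \text{ and } \|J(x)^Tz\|\le\epsilon \text{ for some } z \text{ with } \|z\|=1\Big].\end{array} \tag{1.5}$$

The purpose of this note is to prove, under the assumptions of Cartis et al. (2011*a*), that a single first-order method achieves both (1.3) and (1.5) within the bound (1.2).

The original argument follows a sequence of target values for $f$, maintains an invariant for a nonsmooth merit function, and imports three of its five lemmas from the theory of composite minimization in Cartis, Gould and Toint (2011*b*). Targets are also used in the later analyses of Cartis et al. (2017*b*) and of Birgin, Gardenghi, Martínez, Santos and Toint (2016), who obtain unscaled conditions at a higher cost. The proof below needs no targets, merit function or composite theory. It treats $\|c(x)\|\le\epsilon$ as one inequality constraint and asks whether a short step can make a prescribed amount of linearized progress. If it can, Taylor's theorem turns this into true progress. If it cannot, a separating hyperplane supplies the multipliers.

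These ingredients are classical. The step is of the feasible-directions type of Zoutendijk (1960) and Topkis and Veinott (1967), and a common treatment of the two phases goes back to Polak, Trahan and Mayne (1979). Separation is the standard route to the conditions of John (1948). Relaxing the constraints by the tolerance also appears in the two-phase barrier method of Hinder and Ye (2018).

Complexity bounds for related methods are given by Facchinei, Kungurtsev, Lampariello and Scutari (2021) and, for nonsmooth inequalities with a feasible start, by Jia and Grimmer (2022). The closest recent work we know is that of Li and Milz (2026). They prove an $O(\epsilon^{-2})$ bound for an infeasible-start Topkis–Veinott method, using an adaptive merit function and assuming bounded gradients and a procedure that contracts the constraint violation. Neither assumption is made here.

Section 2 describes the algorithm, and Section 3 contains the entire proof of the bound. Inequality constraints are added in Section 4. Section 5, on which the proof does not depend, shows that the stronger halves of (1.3) and (1.5) cannot be combined at the same cost. Section 6 concludes.

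## 2 A feasible-directions algorithm for the equality constrained problem

Let
$$\mathcal C_\epsilon=\{x\in\mathbb R^n \mid \|c(x)\|\le\epsilon\},$$
and write $c_k$, $J_k$ and $g_k$ for the values of $c$, $J$ and $g$ at the iterate $x_k$. Iteration $k$ belongs to *Phase 1* if $x_k\notin\mathcal C_\epsilon$, and to *Phase 2* otherwise. We allow a separate dual tolerance $\delta$. The criteria (1.3) and (1.5) will follow from the choice $\delta=\epsilon/2$.

> **Algorithm 2.1: Short-step feasible directions**
>
> Given $x_0$, $\epsilon,\kappa_f\in(0,1)$ and $\delta\in(0,\sqrt\epsilon\,]$, set $\Delta_0=(1-\kappa_f)\delta$. For $k=0,1,\ldots$:
>
> 1. Set $\tau_k=\max[\|c_k\|,\epsilon]$. Find any $s_k$ with $\|s_k\|\le\Delta_k$ such that
> $$\|c_k+J_ks_k\|\le\tau_k-\delta\Delta_k \quad\text{and, in Phase 2,}\quad \langle g_k,s_k\rangle\le-\delta\Delta_k. \tag{2.1}$$
> If there is none, terminate at $x_k$.
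>
> 2. Call the iteration *successful* if
> $$\|c(x_k+s_k)\|\le\tau_k-\tfrac12\delta\Delta_k \quad\text{and, in Phase 2,}\quad f(x_k+s_k)\le f(x_k)-\tfrac12\delta\Delta_k. \tag{2.2}$$
> In that case set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\frac12\Delta_k$.

Step 1 is a convex problem and involves no new evaluation. Like the subproblems of Cartis et al. (2011*a*), it is assumed to be solved exactly. The problem functions are thus evaluated at $x_0$ and at one trial point for each pass through Step 2, with $f$ and $g$ needed only at points of $\mathcal C_\epsilon$. Since the radius never grows,

$$\Delta_k\le\delta<1 \quad\text{and}\quad \delta\Delta_k\le(1-\kappa_f)\epsilon \quad\text{for all } k. \tag{2.3}$$

## 3 Complexity of the algorithm for the equality constrained problem

We make the assumptions of Cartis et al. (2011*a*).

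**A.1:** $c$ is $C^1$ on $\mathbb R^n$, and $f$ is $C^1$ on an open set containing $\mathcal C_\epsilon$.

**A.2:** $J$ is $L_J$-Lipschitz on $\mathbb R^n$, and $g$ is $L_g$-Lipschitz on $\mathcal C_\epsilon$.

**A.3:** $f_{\rm low}\le f(x)\le f_{\rm up}$ on $\mathcal C_\epsilon$, where $f_{\rm up}\ge f_{\rm low}+1$.

The last inequality can always be arranged by increasing $f_{\rm up}$, and serves only to absorb an additive constant into (1.2). (The report prints $-1$ in place of $+1$, which would allow (1.2) to vanish.) We set $L=\max[1,L_g,L_J]$.

The first lemma shows that short steps are accepted.

**Lemma 3.1** *Suppose that A.1 and A.2 hold, that Step 1 produces a step $s_k$, and that $\Delta_k\le\delta/L$. Then iteration $k$ is successful.*

**Proof.** For $t\in[0,1]$, Taylor's theorem, the convexity of the norm and (2.1) give
$$\|c(x_k+ts_k)\|\le(1-t)\|c_k\|+t\|c_k+J_ks_k\|+\tfrac12Lt^2\Delta_k^2\le\tau_k-\tfrac12t\delta\Delta_k.$$
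Taking $t=1$ yields the first part of (2.2). In Phase 2 we have $\tau_k=\epsilon$, so the whole segment $[x_k,x_k+s_k]$ lies in $\mathcal C_\epsilon$, where $g$ is Lipschitz. Hence
$$f(x_k+s_k)-f(x_k)\le\langle g_k,s_k\rangle+\tfrac12L\Delta_k^2\le-\tfrac12\delta\Delta_k. \qquad\Box$$

The second lemma shows that the absence of a step certifies approximate criticality.

**Lemma 3.2** *Suppose that Algorithm 2.1 terminates at $x_k$.*

*(i) If $\|c_k\|\le\kappa_f\epsilon$, then $\|g_k-J_k^Ty\|\le\delta$ for some $y$.*

*(ii) If $\kappa_f\epsilon<\|c_k\|\le\epsilon$, then $\|g_k-J_k^Ty\|\le\delta(1+\|y\|)$ for some $y$.*

*(iii) If $\|c_k\|>\epsilon$, then $\psi(x_k)\le\delta$, and $\|J_k^Tz\|\le\delta$ for some $z$ with $\|z\|=1$.*

**Proof.** We drop the index $k$. In Phase 2, termination means that the convex sets
$$\mathcal P=\{(\langle g,s\rangle,\,c+Js)\mid\|s\|\le\Delta\} \quad\text{and}\quad \mathcal Q=\{(\alpha,u)\mid\alpha\le-\delta\Delta,\ \|u\|\le\tau-\delta\Delta\}$$
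are disjoint. The first is compact, and the second is closed and, by (2.3), nonempty. Some linear form $\mu\alpha+\langle z,u\rangle$ therefore has a supremum over $\mathcal Q$ strictly below its minimum over $\mathcal P$. Finiteness of the supremum forces $\mu\ge0$, and evaluating the two extrema gives
$$-\mu\delta\Delta+(\tau-\delta\Delta)\|z\|<\langle z,c\rangle-\Delta\|\mu g+J^Tz\|,$$
that is,
$$\|\mu g+J^Tz\|+\frac{\tau\|z\|-\langle z,c\rangle}{\Delta}<\delta(\mu+\|z\|). \tag{3.1}$$
In Phase 1, the same argument without the first coordinate gives (3.1) with the terms in $\mu$ deleted. In both phases,
$$\tau\|z\|-\langle z,c\rangle\ge(\tau-\|c\|)\|z\|\ge0. \tag{3.2}$$

Consider Phase 2. Since (3.1) is strict, we may perturb $\mu$ to make it positive, and then rescale $(\mu,z)$ so that $\mu=1$. With $y=-z$, (3.1) and (3.2) prove (ii). If $\|c\|\le\kappa_f\epsilon$, then $\tau-\|c\|\ge\delta\Delta$ by (2.3). The fraction in (3.1) is then at least $\delta\|z\|$, which proves (i).

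In Phase 1, strictness implies $z\ne0$, and we rescale so that $\|z\|=1$. As $\tau=\|c\|$ and $\Delta<1$, (3.1) and (3.2) give
$$\|J^Tz\|+\big(\|c\|-\langle z,c\rangle\big)<\delta.$$
Thus $\|J^Tz\|<\delta$. Moreover $\|c+Jd\|\ge\langle z,c\rangle-\|J^Tz\|>\|c\|-\delta$ whenever $\|d\|\le1$, which proves (iii). $\Box$

It remains to count the iterations.

**Theorem 3.3** *Suppose that A.1–A.3 hold. Then Algorithm 2.1 terminates, at a point described by Lemma 3.2, after at most*
$$2+\log_2L+\frac{4L}{1-\kappa_f}\cdot\frac{\|c(x_0)\|+f_{\rm up}-f_{\rm low}}{\delta^2} \tag{3.3}$$
*evaluations of $c$, $f$ and their first derivatives. If $\delta=\epsilon/2$, this point satisfies both (1.3) and (1.5), and the number of evaluations is at most (1.2) with $\kappa_2=18L/(1-\kappa_f)$.*

**Proof.** By Lemma 3.1, the radius is halved only when it exceeds $\delta/L\ge\Delta_0/L$. Hence $\Delta_k\ge\Delta_0/(2L)$ for all $k$, and at most $1+\log_2L$ iterations are unsuccessful.

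By (2.2), the iterates never leave $\mathcal C_\epsilon$ once they have entered it. Each successful iteration reduces $\|c\|$ (in Phase 1) or $f$ (in Phase 2) by at least
$$\tfrac12\delta\Delta_k\ge\frac{(1-\kappa_f)\delta^2}{4L}.$$
These reductions total at most $\|c(x_0)\|$ in Phase 1 and $f_{\rm up}-f_{\rm low}$ in Phase 2. Adding the evaluation at $x_0$ gives (3.3).

Now let $\delta=\epsilon/2$. The value of $\kappa_2$ follows from $2+\log_2L\le2L$ and $f_{\rm up}-f_{\rm low}\ge1$. Case (i) of Lemma 3.2 gives the first alternative in both (1.3) and (1.5), and case (iii) gives the second in both. Case (ii) gives the first alternative in (1.5), and also the second in (1.3) because $\psi(x_k)\le\|c_k\|\le\epsilon$. $\Box$

Independent primal and dual tolerances $\epsilon_P,\epsilon_D\in(0,1)$ are covered by taking $\epsilon=\epsilon_P$ and $\delta=\min[\frac12\epsilon_D,\sqrt{\epsilon_P}\,]$. The bound (3.3) is then $O(\max[\epsilon_P^{-1},\epsilon_D^{-2}])$.

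## 4 Adding inequality constraints

Consider now the constraints $c_E(x)=0$ and $c_I(x)\ge0$, and let $c=(c_E,c_I)$. The violation associated with a constraint value $u=(u_E,u_I)$ is
$$v(u)\stackrel{\rm def}{=}\|(u_E,\min[0,u_I])\|,$$
its distance to the cone $\mathcal K=\{u\mid u_E=0,\ u_I\ge0\}$. We replace the norm by $v$ wherever it is applied to a value of $c$ or of its linearization, including in $\mathcal C_\epsilon$, $\mathcal Q$ and the definition of $\psi$. Complementarity of a multiplier $z$ at the final iterate is measured by
$$\pi(z)\stackrel{\rm def}{=}\sum_{i\in I}|z_i|\max[0,c_i(x_k)].$$

**Theorem 4.1** *With these replacements, Lemmas 3.1 and 3.2 and Theorem 3.3 remain valid. In addition, the multipliers in Lemma 3.2 satisfy $y_I\ge0$ and $z_I\le0$, and*
$$\pi(y)\le\delta^2 \text{ in case (i)},\qquad \pi(y)\le\delta^2(1+\|y\|) \text{ in case (ii)},\qquad \pi(z)\le\delta^2 \text{ in case (iii)}.$$

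**Proof.** The proofs of Lemma 3.1 and Theorem 3.3 use only that the norm is nonnegative, convex and 1-Lipschitz, and $v$ has these properties.

In Lemma 3.2, the set $\{u\mid v(u)\le\tau-\delta\Delta\}$ is the sum of $\mathcal K$ and the ball of radius $\tau-\delta\Delta$. Finiteness of the supremum over $\mathcal Q$ now also forces $z_I\le0$. The value of this supremum is unchanged, and so is (3.1). Splitting $c_I$ into its negative and positive parts, we obtain in place of (3.2)
$$\tau\|z\|-\langle z,c\rangle\ge(\tau-v(c))\|z\|+\pi(z).$$
The bounds on $\|g-J^Ty\|$ and $\|J^Tz\|$ therefore follow from (3.1) as before, with $\pi(z)/\Delta$ added to their left-hand sides. Since $\Delta\le\delta$, this also gives the bounds on $\pi$. Finally, $v(u)\ge\langle z,u\rangle$ for all $u$ when $\|z\|=1$ and $z_I\le0$, which is what the bound on $\psi$ requires. $\Box$

## 5 Why the two criteria cannot be merged

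One might hope to remove case (ii) of Lemma 3.2, and always obtain either an unscaled residual or a unit multiplier $z$. We show that this is impossible within (1.2) if $\kappa_2$ depends only on $L_g$, $L_J$ and $\kappa_f$. A *deterministic first-order method* here is one that chooses each point, including its output, from the values of $f$, $c$, $g$ and $J$ at the earlier points.

The chain function and the adversarial rotation in the proof are due to Carmon, Duchi, Hinder and Sidford (2020), up to the choice of the scalar functions. We embed them in a constraint with a small gradient.

**Theorem 5.1** *There is an absolute constant $\kappa_3>0$ with the following property. Let $\epsilon\in(0,\frac12]$ be such that $T=\lfloor\kappa_3\epsilon^{-3}\rfloor\ge1$. For every deterministic first-order method started at $x_0=0$, there is a problem (1.1) with $n=2T+1$, $m=1$ and $\|c(x_0)\|\le1$, satisfying A.1–A.3 with $L_g=L_J=1$ and $f_{\rm up}=-f_{\rm low}=\frac32$, such that*
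$$\min_y\|g_k-J_k^Ty\|>\epsilon \quad\text{and}\quad \min_{\|z\|=1}\|J_k^Tz\|>\epsilon \qquad (k=0,\ldots,T-1).$$

**Proof.** Fix a smooth nondecreasing function $a$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and let $b(t)=4+2\arctan t\in(0,8)$. For $u\in\mathbb R^T$, with the convention $u_0=1$, define
$$H(u)=\sum_{i=1}^T\big[a(-u_{i-1})b(-u_i)-a(u_{i-1})b(u_i)\big].$$
Then $|H|\le8T$. The Hessian of $H$ is tridiagonal with uniformly bounded entries, so $\nabla H$ is $\ell$-Lipschitz for an absolute constant $\ell$. Every term of $\partial_iH$ is nonpositive, and $\partial_iH(u)\le-a(|u_{i-1}|)b'(u_i)$. Using the first index $i$ with $|u_i|<1$, we deduce that
$$\|\nabla H(u)\|\ge1 \quad\text{whenever } u_T=0. \tag{5.1}$$

Set $\kappa_3=1/(64\ell)$, and let $U\in\mathbb R^{2T\times T}$ have orthonormal columns $q_1,\ldots,q_T$. For $x=(\xi,w)\in\mathbb R\times\mathbb R^{2T}$, define
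$$f(x)=\xi,\qquad c(x)=2\epsilon\big(\xi-h(w)\big),\qquad h(w)=\frac{H(16T\epsilon\,U^Tw)}{8T}.$$
The Jacobian of $c$ is Lipschitz with constant $64\ell T\epsilon^3\le1$. Since $|h|\le1$, we have $|c(0)|\le1$ and $|f|\le\frac32$ on $\mathcal C_\epsilon$. The assumptions thus hold. Moreover $\|J(x)\|\ge2\epsilon$ everywhere, which gives the second conclusion.

We choose $U$ as the method runs. Once $x_k=(\xi_k,w_k)$ is known, with $k<T$, take a unit vector $q_{k+1}$ orthogonal to $q_1,\ldots,q_k$ and $w_0,\ldots,w_k$. Components $k+1,\ldots,T$ of $U^Tw_k$ then vanish, whatever later choices are made under this rule. The terms of $H$ with $i>k+1$ thus contribute nothing to $h$ near $w_k$. Consequently the values returned at $x_k$, and hence $x_{k+1}$, do not depend on the columns still to be chosen, and the construction is consistent.

By (5.1), $\gamma_k\stackrel{\rm def}{=}\|\nabla h(w_k)\|\ge2\epsilon$ for all $k<T$. The distance from $g_k=(1,0)$ to the line spanned by $(1,-\nabla h(w_k))$ is therefore
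$$\min_y\|g_k-J_k^Ty\|=\frac{\gamma_k}{\sqrt{1+\gamma_k^2}}\ge\frac{2\epsilon}{\sqrt{1+4\epsilon^2}}>\epsilon. \qquad\Box$$

## 6 Conclusions

Under A.1–A.3, the $O(\epsilon^{-2})$ evaluation bound of Cartis, Gould and Toint follows from Taylor's theorem and one separation inequality, (3.1). That inequality yields the original criterion, the scaled criterion and, when inequalities are present, the signs of the multipliers and approximate complementarity. The constant is explicit and independent of the dimension, and the algorithm needs no knowledge of $L_g$, $L_J$, $f_{\rm low}$ or $f_{\rm up}$.

The argument also shows where scaling is needed: only when the final violation lies between $\kappa_f\epsilon$ and $\epsilon$. By Theorem 5.1, no deterministic first-order method can dispense with this case while keeping a dimension-free $O(\epsilon^{-2})$ bound over the same problem class. Algorithm 2.1 takes steps of length at most $\delta$, and we make no claim about its numerical efficiency.
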